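\documentclass{llncs}

\usepackage{enumerate}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{algorithm}{Algorithm}

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Find}{\mathrm{Find}}
\newcommand{\Decide}{\mathrm{Decide}}

\title{Payoff-preserving well-supported Nash equilibria \\
  in symmetric bimatrix games: \\
  a conditional lower bound above $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle
\thispagestyle{plain}

\begin{abstract}
A $(1/2+\delta)$-well-supported Nash equilibrium of a symmetric
bimatrix game can be computed in polynomial time for every constant
$\delta>0$. If the game has a symmetric Nash equilibrium of value
$v \geq 1/2$, the same method can also give both players a payoff of
at least $v-\delta$. We show that, under the Exponential Time
Hypothesis for PPAD, this does not extend to values just below~$1/2$:
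for some constant $c>0$, it takes quasi-polynomial time to find a
$(1/2+c)$-well-supported Nash equilibrium that gives each player at
least the value of the best symmetric Nash equilibrium minus~$c$.
The difficulty lies in the search alone, since the corresponding gap
decision problem is solvable in polynomial time for every error of at
least~$1/2$. We also give a polynomial-time algorithm that preserves
the value up to~$\delta$ with error $2/3+\delta$.
\end{abstract}

\section{Introduction}

Finding a Nash equilibrium of a bimatrix game is
PPAD-complete~\cite{DGP09,CDT09}, which motivates the study of
approximations. Let all payoffs lie in $[0,1]$. In an
\emph{$\eps$-Nash equilibrium} each player's mixed strategy is
within~$\eps$ of a best response. In an \emph{$\eps$-well-supported
Nash equilibrium} ($\eps$-WSNE) the same holds for every pure strategy
that is played. For constant~$\eps$ both can be found in
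quasi-polynomial time, even with payoffs close to those of the best
Nash equilibrium~\cite{LMM03,KS10}. Rubinstein~\cite{Rub16} proved
that quasi-polynomial time is necessary for some very small
constant~$\eps$, assuming the Exponential Time Hypothesis (ETH) for
PPAD.

Czumaj, Fasoulakis and Jurdzi\'nski~\cite{CFJ14} showed how to compute
a $(1/2+\delta)$-WSNE of a symmetric game in polynomial time, and
Deligkas, Fasoulakis and Markakis~\cite{DFM22} extended this to all
bimatrix games. The method of~\cite{CFJ14} has two parts. If the game
has a symmetric Nash equilibrium of value~$v$, then a linear program
gives a $v$-WSNE, and a search over supports of constant size gives a
$(1-v+\delta)$-WSNE. The second part achieves something that the first
does not: both players get at least $v-\delta$. For $v \geq 1/2$,
therefore, the error $1/2+\delta$ costs the players almost none of
their equilibrium payoff. For $v<1/2$ the linear program may leave
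them with nothing. We ask whether this loss can be avoided.

Earlier work suggests that it can. Hazan and Krauthgamer~\cite{HK11}
showed that, for small~$\eps$, finding an $\eps$-Nash equilibrium with
a nearly optimal sum of payoffs is as hard as finding a hidden clique.
Austrin, Braverman and Chlamt\'a\v{c}~\cite{ABC13} extended this to
every $\eps<1/2$ and gave a polynomial-time algorithm for $\eps=1/2$.
Under ETH, quasi-polynomial lower bounds are known for
small~$\eps$~\cite{BKW15} and for $\eps<1/8$~\cite{DFS16}. Algorithms
that approximate the smaller of the two payoffs appear
in~\cite{CFJ16}. All these lower bounds stop below~$1/2$, and $1/2$ is
the error at which well-supportedness and high payoffs are each known
to be attainable.

Our main result (Theorem~\ref{thm:main}) is that, under ETH for PPAD,
the loss cannot be avoided in polynomial time. Let $v=1/2-d$, so that
the search of~\cite{CFJ14} preserves the value with error arbitrarily
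close to $1/2+d$. For every $\lambda<1$ and every sufficiently small
constant $d>0$, we prove that giving both players $v-d^3$ with error
$1/2+\lambda d$ requires quasi-polynomial time. The output is not
required to be symmetric. Thus the error $1-v$ is optimal to first
order as $v$ approaches~$1/2$ from below, and the problem is hard for
an error strictly greater than~$1/2$.

The usual way to prove such a bound is to show that it is hard to
decide whether a suitable profile exists. That approach cannot work
here. We show that the gap decision problem is solvable in polynomial
time when $\eps>\min(v,1-v)$ (Theorem~\ref{thm:decide}). A strategy
with constant support certifies, through Nash's theorem, that the
required profile exists, but does not reveal it. Under ETH, and as the
allowed loss of payoff tends to zero, the threshold $\min(v,1-v)$ is
exact; this half of Theorem~\ref{thm:decide} follows the methods
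of~\cite{HK11,ABC13,BKW15,DFS16}. Under ETH for PPAD, the threshold
for search is strictly higher than that for decision for every
$v<1/2$ (Theorem~\ref{thm:allv}).

Our reduction places two hard problems in one game. The \emph{main}
strategies encode a formula, and they contain an equilibrium of
value~$v$ if it is satisfiable. The \emph{enforcers} earn~$1$ against
any concentrated distribution on the main strategies, and among
themselves they play a game built from Rubinstein's. If the formula is
unsatisfiable, the players can reduce their error from $1/2+d$ to
$1/2+\lambda d$ only by moving probability to the enforcers. One type
of enforcer earns $1/2-\theta$ against all enforcers, where
$d \ll \theta \ll 1$, so the probability moved must be
$\Omega(d/\theta)$. The payoff requirement, however, allows the
enforcers that are played an average regret of only~$O(d)$. They must
therefore form an $O(\theta)$-Nash equilibrium of their own game. This
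is our main technical result (Theorem~\ref{thm:decode}). Each call to
a search algorithm then either decides the formula or solves
Rubinstein's game, and either outcome is progress on the same PPAD
instance.

Finally, we show that the value can be preserved in polynomial time
by a $(2/3+\delta)$-WSNE, and also by a $(1/2+\delta)$-Nash
equilibrium (Corollary~\ref{cor:summary}). The lower bound is
therefore specific to the well-supported notion. It has two
limitations. Its margin above~$1/2$ is very small, because it depends
on Rubinstein's constant. It also uses the requirement on each
player's payoff: we leave open the case in which only the sum is
constrained, and we claim nothing about the unconstrained problem.

\section{Preliminaries}

A \emph{symmetric game} is given by a rational matrix
$R \in [0,1]^{n \times n}$, whose length in bits we denote by~$N$.
A strategy is a probability distribution on $[n]=\{1,\dots,n\}$, and it
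is \emph{$k$-uniform} if all its entries are multiples of~$1/k$. In the
profile $(x,y)$ the row player gets $x^TRy$ and the column player gets
$y^TRx$. The pure strategy~$i$ \emph{earns} $(Ry)_i$ against~$y$.

\begin{definition}[Approximate equilibria]
A profile $(x,y)$ is an \emph{$\eps$-Nash equilibrium} if
$x^TRy \geq \max_i (Ry)_i-\eps$ and $y^TRx \geq \max_i (Rx)_i-\eps$.
It is an \emph{$\eps$-WSNE} if $(Ry)_j \geq \max_i (Ry)_i-\eps$ for
all $j \in \supp(x)$, and the same holds with $x$ and $y$ exchanged.
A \emph{symmetric Nash equilibrium} is a $0$-Nash equilibrium $(x,x)$,
and its \emph{value} is $x^TRx$.
\end{definition}

Every symmetric game has a symmetric Nash equilibrium~\cite{N51}.
Following~\cite{CFJ14}, we say that $x$ \emph{well supports}~$u$ if
$(Rx)_i \geq u$ for all $i \in \supp(x)$; then $(x,x)$ is a
$(1-u)$-WSNE. We say that a profile \emph{pays}~$u$ if both players
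get at least~$u$.

\begin{definition}[Preserving the value]
Fix rational constants $0<\delta<v<1$ and $0<\eps<1$.
\begin{itemize}
\item $\Find(v,\eps,\delta)$: given a symmetric game that has a
  symmetric Nash equilibrium of value at least~$v$, find an
  $\eps$-WSNE, symmetric or not, that pays $v-\delta$.
\item $\Decide(v,\eps,\delta)$: distinguish symmetric games that have
  a symmetric Nash equilibrium of value at least~$v$ from those in
  which no $\eps$-WSNE pays $v-\delta$.
\end{itemize}
A problem \emph{requires quasi-polynomial time} if there is no
constant $c>0$ for which a deterministic algorithm solves it in time
$N^{O((\log N)^{1-c})}$.
\end{definition}

ETH~\cite{IPZ01} says that satisfiability of 3-CNF formulas of
size~$m$ cannot be decided in time $2^{o(m)}$. ETH for
PPAD~\cite{BPR16,Rub16} says that the PPAD-complete problem
\textsc{EndOfALine} needs time $2^{\widetilde\Omega(m)}$ on instances
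of size~$m$. Such an instance always has a solution. A solution is a
string of a given length, at most~$m$, and can be checked by a circuit
of size~$O(m)$. We use two known reductions.

\begin{theorem}[{\cite[Theorem~1.2 and Section~1.1]{Rub16}}]
\label{thm:rub}
There is a constant $\zeta \in (0,1)$ such that an instance of
\textsc{EndOfALine} of size~$m$ can be transformed, in time
$2^{m^{1/2+o(1)}}$, into a symmetric game~$M$ with the following
property. Every $\zeta$-Nash equilibrium of~$M$, symmetric or not,
yields a solution of the instance within the same time bound.
\end{theorem}

Rubinstein's game $(P,Q)$ is not symmetric, but von Neumann's
symmetrization~\cite{BvN50} gives the form above. Put
$M_{(i,j),(i',j')}=(P_{ij'}+Q_{i'j})/2$. A player can change one
coordinate of her strategy and keep the other. Hence, if $(p,p')$ is a
$\zeta$-Nash equilibrium of~$M$, then the first marginal of~$p$ and
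the second marginal of~$p'$ form a $2\zeta$-Nash equilibrium
of~$(P,Q)$.

A \emph{label cover} instance consists of a bipartite graph $(U,W,E)$,
an alphabet, and for each edge a constraint on the labels of its ends.

\begin{theorem}[{\cite{MR10}; see also \cite[Theorem~10]{MR17}}]
\label{thm:mr}
For every constant $\nu>0$, a 3-CNF formula~$\varphi$ of size~$m$ can
be transformed in polynomial time into a biregular label cover
instance with $|U|,|W|,|E|=m^{1+o(1)}$ and an alphabet of constant
size. If $\varphi$ is satisfiable then some labelling satisfies all
edges. Otherwise, every labelling satisfies at most $\nu|E|$ edges.
\end{theorem}

\section{Computing well-supported Nash equilibria that preserve payoffs}

\subsection{Strategies that certify a payoff}

We start with the sampling theorem of~\cite[Theorem~2]{CFJ14}, adapted
so that both players use the same sample.

\begin{proposition}
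\label{prop:sample}
For every $\delta>0$ there is $k=k(\delta)$ such that every symmetric
game with a symmetric Nash equilibrium of value at least~$v$ has a
$k$-uniform strategy that well supports $v-\delta$.
\end{proposition}

\begin{proof}
Take $k \geq \max(2,2/\delta)$ with $ke^{-(k-1)\delta^2/2}<1$. Draw
$I_1,\dots,I_k$ independently from the equilibrium strategy, and let
$x$ be their empirical distribution. Given~$I_t$, the $k-1$ variables
$R_{I_tI_s}$, $s \neq t$, are independent and have mean at least~$v$.
By Hoeffding's inequality, their average is below $v-\delta/2$ with
probability at most $e^{-(k-1)\delta^2/2}$. For some sample this
happens for no~$t$, and then $(Rx)_{I_t} \geq v-\delta/2-1/k$ for
all~$t$.
\qed
\end{proof}

Such a strategy can be found by exhaustive search in polynomial time.
The next proposition shows that it certifies the existence of a WSNE
whose error may be much smaller than its own. It can be seen as a
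fixed-point version of the step in~\cite{ABC13} that mixes in a best
response.

\begin{proposition}
\label{prop:exists}
If some strategy~$x$ well supports $u \geq 0$, then for every $\eps>0$
there is a symmetric $\eps$-WSNE that pays $\min(u,\eps)$.
\end{proposition}

\begin{proof}
Add a pure strategy~$*$ to the game. Against~$*$, each $i \in [n]$
earns $(Rx)_i$. The strategy~$*$ earns $\eps+u$ against itself and
$\eps$ against all other strategies. Take a symmetric Nash equilibrium
of the new game. Let $\mu$ be its value, $\omega$ its probability
of~$*$, and $\xi$ its restriction to~$[n]$. Then
$\mu \geq \eps+\omega u$, with equality if $\omega>0$.

Put $s=\omega x+\xi$. We have $(Rs)_i \leq \mu$ for all $i \in [n]$,
with equality on $\supp(\xi)$. If $\omega>0$ then
$(Rs)_i \geq \omega u=\mu-\eps$ on $\supp(x)$. So $(s,s)$ is an
$\eps$-WSNE, and
$s^TRs \geq (1-\omega)\mu+\omega^2u \geq (1-\omega)\eps+\omega u$.
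\qed
\end{proof}

\subsection{Games that hide an equilibrium}

The following lemma is a form of birthday repetition~\cite{AIM14}, with
a partition into few blocks as in~\cite{BPR16,DFS16,MR17}. We write
$x(S)=\sum_{i \in S}x_i$.

\begin{lemma}
\label{lem:plant}
For every constant $\eta \in (0,1)$, a 3-CNF formula~$\varphi$ of
size~$m$ can be transformed, in time $2^{m^{1/2+o(1)}}$, into a
set~$V$, a matrix $G \in \{0,1\}^{V \times V}$ and a nonempty
family~$\Ss$ of subsets of~$V$ with the following properties.
\begin{enumerate}[(a)]
\item If $\varphi$ is satisfiable, then there is a distribution~$x^*$
  on~$V$ such that $G_{ij}=1$ for all $i,j \in \supp(x^*)$, and
  $x^*(S) \leq \eta$ for all $S \in \Ss$.
\item Let $\varphi$ be unsatisfiable, and let $x,y \geq 0$ satisfy
  $x(V),y(V) \leq 1$. If $S \in \Ss$ maximizes $x(S)$ and
  $S' \in \Ss$ maximizes $y(S')$, then
  \[
  \sum_{i \in V \setminus S}\ \sum_{j \in V \setminus S'}
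  x_iG_{ij}y_j \leq \eta^2 .
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $m$ is large. Apply Theorem~\ref{thm:mr} with
$\nu=\eta^4/27$. The maximum degree~$D$ is $m^{o(1)}$. Let $\ell$ be a
power of two within a factor of two of $\sqrt{|E|/D}/\log m$.

Split $U$ into blocks $U_1,\dots,U_\ell$ by assigning the vertices
uniformly and pairwise independently, using a sample space of
polynomial size. Independently, split $W$ into $W_1,\dots,W_\ell$ in
the same way. By Chebyshev's inequality, the probability that some
block exceeds twice its expected size is at most
$\ell^2/|U|+\ell^2/|W| \leq 2\ell^2D/|E|=o(1)$. The number of edges
between $U_p$ and~$W_q$ has mean $\mu=|E|/\ell^2$. Its variance is at
most $2D\mu$, since two edges with no common end fall there
independently. Call $(p,q)$ \emph{sparse} if this number is
below~$\mu/2$, which has probability at most $8D/\mu=o(1)$. By trying
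all sample points we find partitions with blocks of size at most
$m^{1/2+o(1)}$ and with at most $\nu\ell^2$ sparse pairs.

Let $V$ consist of all tuples $(p,\sigma,q,\tau)$, where $\sigma$
labels~$U_p$ and $\tau$ labels~$W_q$. The entry of~$G$ in row
$(p,\sigma,q,\tau)$ and column $(p',\sigma',q',\tau')$ is~$1$ exactly
when $\sigma$ and~$\tau'$ satisfy all edges between $U_p$
and~$W_{q'}$. Let $r=\lfloor \eta\ell/2 \rfloor \geq \eta\ell/3$. For
all $I,J \subseteq [\ell]$ of size~$r$, the family~$\Ss$ contains the
set of tuples with $p \in I$ or $q \in J$. Both $|V|$ and $|\Ss|$ are
at most $2^{m^{1/2+o(1)}}$.

For~(a), take the uniform distribution on the $\ell^2$ tuples that
agree with a labelling that satisfies all edges.

For~(b), let $S$ be given by $I$ and~$J$. For each~$p$, consider the
$x$-mass of the tuples with first index~$p$ and with $q \notin J$. By
maximality, $I$ indexes the $r$ largest of these masses, so each of the
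others is at most~$1/r$. Hence there are distributions~$f_p$ on the
labellings of~$U_p$ such that the tuples $(p,\sigma,\cdot,\cdot)$
outside~$S$ have $x$-mass at most $f_p(\sigma)/r$. Likewise, there are
distributions~$f'_q$ such that the tuples $(\cdot,\cdot,q,\tau)$
outside~$S'$ have $y$-mass at most $f'_q(\tau)/r$. Label all blocks
independently according to these distributions. The sum in~(b) is at
most $r^{-2}$ times the expected number of pairs $(p,q)$ all of whose
edges are satisfied. Every labelling has at most
$\nu\ell^2+\nu|E|/(\mu/2)=3\nu\ell^2$ such pairs, and
$3\nu\ell^2/r^2 \leq \eta^2$.
\qed
\end{proof}

We now define the game $R(\varphi,B)$. It depends on rational
constants $0<\eta<v<1$ and on a matrix $B \in [0,1]^{T \times T}$, whose
indices we call \emph{types}. Its pure strategies are the \emph{main}
strategies $i \in V$ and the \emph{enforcers}
$(S,t) \in \Ss \times T$. The \emph{guarded} version of the game has a
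further constant $\theta \in (0,1/2)$ and one more strategy, the
\emph{guard}~$g$. The payoffs of the row player are:
\[
\renewcommand{\arraystretch}{1.3}
\setlength{\arraycolsep}{6pt}
\begin{array}{c|ccc}
 & j \in V & (S',t') & g \\ \hline
i \in V & vG_{ij} & 0 & 0 \\
(S,t) & 1 \text{ if } j \in S,\ \ v-\eta \text{ if } j \notin S
  & B_{tt'} & 0 \\
g & 0 & 1 & 1/2-\theta^3
\end{array}
\]
The use of subsets to force a strategy to spread out goes back
to~\cite{Alt94,FNS07}.

\begin{proposition}
\label{prop:complete}
If $\varphi$ is satisfiable then $R(\varphi,B)$, guarded or not, has a
symmetric Nash equilibrium of value~$v$.
\end{proposition}

\begin{proof}
Take $x^*$ from Lemma~\ref{lem:plant}(a). Against~$x^*$, main
strategies earn at most~$v$, with equality on $\supp(x^*)$. Enforcers
earn at most $\eta+(v-\eta)$, and the guard earns~$0$.
\qed
\end{proof}

For a profile $(x,y)$ we use the following notation in the rest of the
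paper. Choose $S \in \Ss$ that maximizes $x(S)$, and put
\[
\alpha=x(S), \quad \pi=x(V \setminus S), \quad
\beta=x(\Ss \times T), \quad \gamma=x_g,
\]
with $\gamma=0$ if there is no guard. Let $a=\alpha+\pi$ and
$b=\beta+\gamma=1-a$. Let $e$ be the distribution of the type, given
that $x$ picks an enforcer; it is arbitrary if $\beta=0$. Primed
symbols refer to~$y$. Against~$y$, a main strategy earns at
most~$va'$, and an enforcer of type~$t$ earns at most
\begin{equation}
\label{eq:enf}
\alpha'+(v-\eta)\pi'+\beta'(Be')_t ,
\end{equation}
with equality for $(S',t)$.

If $(x,y)$ is an $\eps$-WSNE and $a>0$, then no pure strategy earns
more than $va'+\eps$ against~$y$. We call the nonnegative number
$va'+\eps-(Ry)_i$ the \emph{slack} of~$i$, and we put
\[
\Gamma=\sum_{i \notin V}x_i\big(va'+\eps-(Ry)_i\big).
\]
If $a'>0$ then $\Gamma'$ is defined in the same way, with the players
exchanged.

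\begin{lemma}
\label{lem:account}
Let $\varphi$ be unsatisfiable, and let $(x,y)$ be an $\eps$-WSNE of
$R(\varphi,B)$, guarded or not, with $a>0$. Then:
\begin{enumerate}[(a)]
\item $x^TRy \leq v-vb'+\eps b-v\pi\pi'-\Gamma+\eta$;
\item $\beta\beta'\big(\max_t(Be')_t-e^TBe'\big) \leq \Gamma$;
\item if $\pi \geq \pi'$, then
  $(1-v)\alpha'+v\pi'+\beta'\max_t(Be')_t \leq \eps+2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:plant}(b), the main strategies of~$x$ contribute
at most $v(aa'-\pi\pi')+\eta$ to $x^TRy$. The others contribute exactly
$b(va'+\eps)-\Gamma$. Add these, using $a+b=1$ and $a'=1-b'$.

(b) Let $t^*$ maximize $(Be')_t$. The slack of $(S',t^*)$ is
nonnegative. So by~(\ref{eq:enf}), an enforcer of type~$t$ has slack at
least $\beta'((Be')_{t^*}-(Be')_t)$. Sum over the enforcers with the
weights~$x$.

(c) Some main strategy in $\supp(x)$ earns at most $v\alpha'+\eta$. If
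$\pi' \leq \eta$, this holds for all of them. Otherwise $\pi>\eta$, and
by Lemma~\ref{lem:plant}(b) some $i \in V \setminus S$ with $x_i>0$ has
$\sum_{j \in V \setminus S'}G_{ij}y_j \leq \eta^2/\pi<\eta$. Compare
this strategy with $(S',t^*)$, using~(\ref{eq:enf}).
\qed
\end{proof}

Suppose in addition that $a'>0$, that $(x,y)$ pays $v-\delta$, and that
$\eta=\delta$. Part~(a), applied to each player, gives
\begin{equation}
\label{eq:balance}
vb' \leq \eps b+2\delta
\qquad \text{and} \qquad
vb \leq \eps b'+2\delta .
\end{equation}
Adding part~(a) for the two players gives
\begin{equation}
\label{eq:budget}
2v\pi\pi'+\Gamma+\Gamma' \leq (\eps-v)(b+b')+4\delta .
\end{equation}

We can now locate the threshold of the decision problem.

\begin{theorem}
\label{thm:decide}
If $\eps \geq v-\delta$ or $\eps>1-v$, and in particular if
$\eps \geq 1/2$, then $\Decide(v,\eps,\delta)$ is solvable in
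polynomial time. If $\eps<\min(v-\delta,1-v)$, then under ETH both
$\Decide(v,\eps,\delta)$ and $\Find(v,\eps,\delta)$ require
quasi-polynomial time.
\end{theorem}

\begin{proof}
Let $\delta_0=\delta$ if $\eps \geq v-\delta$, and otherwise let
$\delta_0=\min(\delta,\eps-1+v)$. Accept if some $k(\delta_0)$-uniform
strategy~$x$ well supports $v-\delta_0$. By
Proposition~\ref{prop:sample}, every game with a symmetric Nash
equilibrium of value at least~$v$ is accepted. Every accepted game has
an $\eps$-WSNE that pays $v-\delta$: use Proposition~\ref{prop:exists}
in the first case, and $(x,x)$ in the second.

For the lower bound, choose a rational $u$ with $\eps<u<v-\delta$, and
choose $\eta$ with $\eps+2\eta<\min(u,1-v)$. Use the unguarded game
with one type and $B=(u)$. Proposition~\ref{prop:complete} covers
satisfiable formulas. Let $\varphi$ be unsatisfiable and let $(x,y)$ be
an $\eps$-WSNE, where by symmetry $\pi \geq \pi'$. Since
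$\alpha'+\pi'+\beta'=1$, the left side of Lemma~\ref{lem:account}(c) is
at least $\min(u,1-v)$. Hence $a=0$, and the column player gets at most
$u<v-\delta$.

As $N \leq 2^{m^{1/2+o(1)}}$, a running time of
$N^{O((\log N)^{1-c})}$ for $\Decide$ would contradict ETH. An
algorithm for $\Find$ also solves $\Decide$, because its output can be
checked.
\qed
\end{proof}

In particular, for $v \geq 1/2$ and under ETH, no constant error below
$1-v$ can be achieved in polynomial time with an arbitrarily small
loss of payoff.

\subsection{The lower bound for symmetric games}

To go beyond the threshold of Theorem~\ref{thm:decide} we let the
enforcers play a hard game.

\begin{proposition}
\label{prop:reduce}
Fix $v$, $\eps$, $\delta$, a version of the game $R(\varphi,B)$, and its
constants. Suppose that from every symmetric game~$M$ one can compute a
matrix~$B$, and from every profile of $R(\varphi,B)$ a profile of~$M$,
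both in polynomial time, so that the following holds. If $\varphi$ is
unsatisfiable, then every $\eps$-WSNE that pays $v-\delta$ is mapped to
a $\zeta$-Nash equilibrium of~$M$. Then, under ETH for PPAD,
$\Find(v,\eps,\delta)$ requires quasi-polynomial time.
\end{proposition}

\begin{proof}
Suppose that an algorithm solves $\Find(v,\eps,\delta)$ in time
$N^{O((\log N)^{1-c})}$, where $0<c<1$. Given an instance of
\textsc{EndOfALine} of size~$m$, compute $M$ by Theorem~\ref{thm:rub},
and then~$B$. We build a solution bit by bit, maintaining a
string~$\sigma$ that is a prefix of some solution. Let $\varphi$ be a
3-CNF formula of size $O(m)$ that is satisfiable exactly when some
solution starts with~$\sigma0$. Run the algorithm on $R(\varphi,B)$,
stopping it at its time bound. There are three outcomes.
\begin{itemize}
\item It does not return an $\eps$-WSNE that pays $v-\delta$. Then
  $\varphi$ is unsatisfiable by Proposition~\ref{prop:complete}, and we
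  append~$1$ to~$\sigma$.
\item It returns such a profile, which is mapped to a $\zeta$-Nash
  equilibrium of~$M$. Then Theorem~\ref{thm:rub} gives a solution, and
  we stop.
\item It returns such a profile, which is not mapped to a $\zeta$-Nash
  equilibrium of~$M$. Then $\varphi$ is satisfiable by the hypothesis,
  and we append~$0$ to~$\sigma$.
\end{itemize}
We have a solution after at most $m$ rounds. Since
$N \leq 2^{m^{1/2+o(1)}}$, the total time is $2^{m^{1-c/2+o(1)}}$,
contrary to ETH for PPAD.
\qed
\end{proof}

The simplest choice of~$B$ already separates search from decision.

\begin{theorem}
\label{thm:allv}
Assume ETH for PPAD. For every rational $v \in (0,1/2)$ there is $c>0$
such that $\Find(v,v+c,c)$ requires quasi-polynomial time.
\end{theorem}

\begin{proof}
Let $\eps=v+c$ and $\eta=\delta=c<v/2$. Use the unguarded game with
$B=(v/2)M$, and map $(x,y)$ to $(e,e')$. Let $\varphi$ be unsatisfiable
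and let $(x,y)$ be an $\eps$-WSNE that pays $v-c$. If $a=0$ or $a'=0$
then the opponent gets at most $v/2$, so $a,a'>0$. By symmetry assume
that $\pi \geq \pi'$.

By~(\ref{eq:budget}) we have $2v\pi'^2+\Gamma+\Gamma' \leq 6c$, and by
Lemma~\ref{lem:account}(c) we have $\alpha' \leq (v+3c)/(1-v)$.
Together with~(\ref{eq:balance}), this gives
\[
\beta' \geq \frac{1-2v-3c}{1-v}-\sqrt{\frac{3c}{v}}
\qquad \text{and} \qquad
\beta \geq \frac{v\beta'-2c}{v+c}.
\]
If $c$ is small enough in terms of~$v$, then $\beta,\beta' \geq 1-2v$.
By Lemma~\ref{lem:account}(b), applied to each player, $(e,e')$ is an
approximate Nash equilibrium of~$M$ with error at most
$12c/(v(1-2v)^2)$. This is at most~$\zeta$ for small~$c$, and
Proposition~\ref{prop:reduce} applies.
\qed
\end{proof}

An error above~$1/2$ needs a different~$B$. Given
$M \in [0,1]^{n \times n}$, let $T=\{h\} \cup (\{z,w\} \times [n])$, and
define the matrix~$K$ by:
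\[
\renewcommand{\arraystretch}{1.3}
\setlength{\arraycolsep}{6pt}
\begin{array}{c|ccc}
 & h & (z,j) & (w,j) \\ \hline
h & 0 & 0 & 0 \\
(z,i) & 1 & -1+M_{ij}/2 & -1+M_{ij}/2 \\
(w,i) & 0 & 1+M_{ij}/2 & -1+M_{ij}/2
\end{array}
\]
For $\theta \leq 1/4$ put
\begin{equation}
\label{eq:B}
B_{tt'}=1/2-\theta+K_{tt'}/4 \in [0,1].
\end{equation}
For a distribution~$e$ on~$T$, let $\hat e$ be the distribution of the
index $i \in [n]$, given that the type is not~$h$; it is arbitrary if
$e_h=1$. The following theorem is proved in Section~\ref{sec:proof}.

\begin{theorem}
\label{thm:decode}
Let $0<\lambda<1$, $0<\theta \leq 10^{-5}\zeta(1-\lambda)$ and
$0<d \leq \theta^7$. Put
\[
v=1/2-d, \qquad \eps=1/2+\lambda d, \qquad \eta=\delta=d^3 ,
\]
and let $B$ be given by~(\ref{eq:B}). If $\varphi$ is unsatisfiable and
$(x,y)$ is an $\eps$-WSNE of the guarded game $R(\varphi,B)$ that pays
$v-\delta$, then $(\hat e,\hat e')$ is a $\zeta$-Nash equilibrium
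of~$M$.
\end{theorem}

Theorem~\ref{thm:decode} and Proposition~\ref{prop:reduce} give our
main result.

\begin{theorem}
\label{thm:main}
Assume ETH for PPAD. For every rational $\lambda \in (0,1)$ and every
sufficiently small rational $d>0$, the problem
$\Find(1/2-d,\ 1/2+\lambda d,\ d^3)$ requires quasi-polynomial time.
\end{theorem}

The range of~$\lambda$ cannot be extended past~$1$: for $\lambda>1$,
Proposition~\ref{prop:sample} solves the problem in polynomial time.

\subsection{An algorithm that preserves the value}

When $v$ is small we improve on the error $1-v$ by moving repeatedly
towards approximate best responses. Steps of this kind, chosen by
solving a zero-sum game, are used for $\eps$-Nash equilibria
in~\cite{TS08,SJF26}. Here we need them to preserve the payoff.

\begin{algorithm}
\label{alg:descent}
Let $0<\delta \leq v \leq 1/2$, and let $x$ be a strategy with
$x^TRx \geq v-\delta$. Repeat the following steps.
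\begin{enumerate}
\item Let $\mu=\max_i(Rx)_i$. If $\mu \leq \max(2v,1/2)+2\delta$, then
  return $(x,x)$.
\item Let $F=\{i:(Rx)_i \geq \mu-\delta\}$. By linear programming, look
  for a strategy~$q$ with support in~$F$ such that $(Rq)_i \leq 1/2$
  for all $i \in F$.
\item If there is none, find a $k(\delta)$-uniform strategy~$y$ that
  well supports $1/2-\delta$, and return $(y,y)$.
\item Otherwise replace $x$ by $(1-\tau)x+\tau q$, where
  $\tau=\delta/2$.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{thm:alg}
For fixed~$\delta$, Algorithm~\ref{alg:descent} runs in polynomial
time. Its output pays $v-\delta$, is a
$(\max(2v,1/2)+2\delta)$-WSNE, and is a $(1/2+3\delta)$-Nash
equilibrium.
\end{theorem}

\begin{proof}
If $q$ does not exist, then every symmetric Nash equilibrium of the game
restricted to~$F$ has value above~$1/2$. So $y$ exists by
Proposition~\ref{prop:sample}, and $(y,y)$ is a $(1/2+\delta)$-WSNE
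that pays $1/2-\delta \geq v-\delta$.

After step~4, the strategies in~$F$ earn at most
$(1-\tau)\mu+\tau/2 \leq \mu-\delta^2$, and the others at most
$\mu-\delta+\tau \leq \mu-\delta^2$. Hence step~4 is executed at most
$1/\delta^2$ times. It also preserves the inequality $x^TRx \geq u$,
where $u=v-\delta$. Indeed, $q^TRx \geq \mu-\delta \geq 2u+\delta$, so
the new payoff is at least
\[
(1-\tau)^2u+\tau(1-\tau)(2u+\delta)=u+\tau(\delta-\tau v) \geq u .
\]
A profile returned in step~1 therefore pays~$u$ and is a $\mu$-WSNE. It
is also a $(\mu-u)$-Nash equilibrium, and
$\mu-u \leq \max(v,1/2-v)+3\delta \leq 1/2+3\delta$.
\qed
\end{proof}

Thus every error above~$1/2$ is attainable in polynomial time both for
$v \leq 1/4$ and for $v \geq 1/2$. The hard values of
Theorem~\ref{thm:main} lie between these two ranges.

\begin{corollary}
\label{cor:summary}
Let $v^*$ denote the largest value of a symmetric Nash equilibrium of a
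given symmetric game. For every constant $\delta>0$ one can compute in
polynomial time a $(2/3+\delta)$-WSNE that pays $v^*-\delta$, and also
a $(1/2+\delta)$-Nash equilibrium that pays $v^*-\delta$. Under ETH for
PPAD, there is a constant $c>0$ such that computing a $(1/2+c)$-WSNE
that pays $v^*-c$ requires quasi-polynomial time.
\end{corollary}

\begin{proof}
Let $\delta_0=\delta/3$. Find the largest~$u$ that is well supported by
a $k(\delta_0)$-uniform strategy~$x$, and put $v=u+\delta_0$. By
Proposition~\ref{prop:sample} we have $v \geq v^*$. For the first
claim, return $(x,x)$ if $v \geq 1/3$, and otherwise run
Algorithm~\ref{alg:descent} with $x$, $v$ and~$\delta_0$. For the
second, do the same with $1/2$ in place of~$1/3$. The last claim is
Theorem~\ref{thm:main} with $\lambda=1/2$ and $c=d^3$.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:decode}}
\label{sec:proof}

We first establish two properties of~$K$. We then use the guard to show
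that both players use main strategies, so that
Lemma~\ref{lem:account} applies to both. Finally, we show that $\Gamma$
and~$\Gamma'$ are small compared with $\beta\beta'$.

\begin{lemma}
\label{lem:K}
Let $e$ and $e'$ be distributions on~$T$.
\begin{enumerate}[(a)]
\item Some $t \in \supp(e)$ has $(Ke')_t \leq 0$, or some
  $t \in \supp(e')$ has $(Ke)_t \leq 0$.
\item If $(e,e')$ is a $\rho$-Nash equilibrium of the symmetric game
  with matrix~$K$, and $\rho \leq 1/8$, then $(\hat e,\hat e')$ is a
  $98\rho$-Nash equilibrium of~$M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If either support contains~$h$, take $t=h$. Otherwise, if either
support contains a type $(z,i)$, take that type. In the remaining case
both supports consist of types $(w,i)$, and any of them will do.

(b) Suppose that $e_h \geq 6/7$. Against~$e$, the types $(z,i)$ earn at
least $5/7$ and all other types at most $3/14$. The difference is at
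least~$1/2$, so $e'$ gives the types $(z,i)$ total probability at least
$1-2\rho \geq 3/4$. Against~$e'$, the types $(w,i)$ then earn at least
$3/4-1/4=1/2$, while $h$ earns~$0$. Hence $e_h \leq 2\rho \leq 1/4$, a
contradiction. So $1-e_h>1/7$, and likewise $1-e'_h>1/7$.

Let the row player replace each type $(z,i)$ by $(z,i^*)$ and each type
$(w,i)$ by $(w,i^*)$, where $i^*$ is a best response to~$\hat e'$
in~$M$. She gains
\[
\tfrac12(1-e_h)(1-e'_h)
\big((M\hat e')_{i^*}-\hat e^TM\hat e'\big),
\]
which is at most~$\rho$. So the last factor is at most $98\rho$. The
same argument applies to the column player.
\qed
\end{proof}

From now on we assume the hypotheses of Theorem~\ref{thm:decode}. In
the estimates we use $\theta \leq 10^{-5}$, $d \leq \theta^7$,
$1-\lambda \geq 10^5\theta$ and $\eps-v \leq 2d$.

\begin{lemma}
\label{lem:main-used}
We have $a>0$ and $a'>0$.
\end{lemma}

\begin{proof}
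Suppose, by symmetry, that $a=0$. Then main strategies earn~$0$
against~$x$. If $a'>0$, it follows that no strategy earns more
than~$\eps$ against~$x$, so $v-\delta \leq \eps(1-a')$ and
$a' \leq (\eps-v+\delta)/\eps \leq 6d$. In any case,
\[
a \leq 6d \qquad \text{and} \qquad a' \leq 6d .
\]
We derive a contradiction from these two inequalities, which are
symmetric in the players.

By Lemma~\ref{lem:K}(a), after exchanging the players if necessary,
either $\beta'=0$ or $\supp(x)$ contains an enforcer of a type~$t$ with
$(Be')_t \leq 1/2-\theta$. Such an enforcer earns at most
$a'+(1/2-\theta)\beta'$, whereas the guard earns
$\beta'+(1/2-\theta^3)\gamma'$. In that case
\[
\tfrac12+d \;\geq\;
(\tfrac12+\theta)\beta'+(\tfrac12-\theta^3)\gamma'-a'
\;\geq\; \tfrac12+\theta\beta'-\theta^3-9d .
\]
In both cases $\beta' \leq 2\theta^2$, and so
$\gamma' \geq 1-3\theta^2$.

Only the guard earns anything against the guard, and it earns less
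than~$1/2$. Hence $v-\delta \leq x^TRy \leq a'+\beta'+\gamma/2$. This
gives $\gamma \geq 1-5\theta^2$ and $\beta \leq 5\theta^2$.

The sum $R_{ij}+R_{ji}$ is at most~$2$ if $i$ and $j$ are both
enforcers, it equals $1-2\theta^3$ if $i=j=g$, and it is at most~$1$
otherwise. Therefore
\[
x^TRy+y^TRx \;\leq\; 1+\beta\beta'-2\theta^3\gamma\gamma'
\;\leq\; 1+10\theta^4-\tfrac32\theta^3
\;\leq\; 1-\theta^3 .
\]
This is less than $2(v-\delta)=1-2d-2d^3$, a contradiction.
\qed
\end{proof}

\begin{lemma}
\label{lem:ratio}
We have $\beta\beta'>0$ and
\[
\frac{\Gamma+\Gamma'}{\beta\beta'} \leq \frac{120\,\theta}{1-\lambda}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:main-used}, inequalities (\ref{eq:balance})
and~(\ref{eq:budget}) hold. By symmetry assume that $\pi \geq \pi'$.
Then~(\ref{eq:budget}) gives $2v\pi'^2 \leq 5d$, so
$\pi' \leq 3\sqrt d$. Since $(Be')_h=1/2-\theta$,
Lemma~\ref{lem:account}(c) gives
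\[
(\tfrac12+d)\alpha'+(\tfrac12-d)\pi'+(\tfrac12-\theta)\beta'
\leq \tfrac12+\lambda d+2d^3 .
\]
Substituting $\alpha'=1-\pi'-\beta'-\gamma'$, we obtain
\[
(\theta+d)\beta'+(\tfrac12+d)\gamma'
\geq (1-\lambda)d-2d\pi'-2d^3 .
\]
As $6\sqrt d+2d^2 \leq (1-\lambda)/2$, it follows that
\begin{equation}
\label{eq:move}
2\theta\beta'+\gamma' \geq (1-\lambda)d/2 .
\end{equation}

Let $L=\max(b,b')$. By~(\ref{eq:move}) we have
$L \geq (1-\lambda)d/2 \geq 4d^2$, so $4\delta \leq dL$. Now
(\ref{eq:budget}) and~(\ref{eq:balance}) give
\begin{equation}
\label{eq:L}
\Gamma+\Gamma' \leq 5dL
\qquad \text{and} \qquad
\min(b,b') \geq \frac{vL-2\delta}{\eps} \geq 0.9L .
\end{equation}
We distinguish two cases.

\smallskip\noindent
\emph{Case 1: $L \leq 1/4$.}
Against~$y$ the guard earns at most $b' \leq 1/4$, so its slack is at
least~$1/4$. Hence $\gamma \leq 4\Gamma \leq 20dL$, and likewise
$\gamma' \leq 20dL$. By~(\ref{eq:L}) we get $\beta,\beta' \geq L/2$.
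Moreover, the left side of~(\ref{eq:move}) is at most $3\theta L$, so
$L \geq (1-\lambda)d/(6\theta)$. Therefore
\[
\frac{\Gamma+\Gamma'}{\beta\beta'} \leq \frac{20d}{L}
\leq \frac{120\,\theta}{1-\lambda}.
\]

\smallskip\noindent
\emph{Case 2: $L>1/4$.}
By~(\ref{eq:L}) we have $b,b'>1/5$, and in particular $\alpha'<4/5$.
Suppose that $\beta'<\theta^3/2$. Against~$y$, the slack of the guard
is then at least
\[
\tfrac12-\beta'-(\tfrac12-\theta^3) \geq \theta^3/2 .
\]
By~(\ref{eq:enf}), the slack of every enforcer is at least
\[
\tfrac12-(1-v)\alpha'-\beta'
\geq \tfrac12-\tfrac45(\tfrac12+d)-\theta^3/2 \geq \theta^3/2 .
\]
Thus $\Gamma \geq b\theta^3/2>\theta^3/10>5d$, contrary
to~(\ref{eq:L}). Hence $\beta' \geq \theta^3/2$. The same argument with
the players exchanged gives $\beta \geq \theta^3/2$. Therefore
$(\Gamma+\Gamma')/(\beta\beta') \leq 20d/\theta^6 \leq 20\theta$.
\qed
\end{proof}

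By Lemma~\ref{lem:ratio} and Lemma~\ref{lem:account}(b), applied to
each player, $(e,e')$ is a $120\theta/(1-\lambda)$-Nash equilibrium
of~$B$. By~(\ref{eq:B}) it is a $\rho$-Nash equilibrium of~$K$, where
\[
\rho=\frac{480\,\theta}{1-\lambda} \leq 0.0048\,\zeta<\frac18 .
\]
Since $98\rho<\zeta$, Lemma~\ref{lem:K}(b) shows that
$(\hat e,\hat e')$ is a $\zeta$-Nash equilibrium of~$M$. This proves
Theorem~\ref{thm:decode}.
\qed

\end{document}
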